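\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Beyond a Single Link: Asymptotically Optimal Rate-Latency Service Curves for Parallel Packet Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When every packet must be sent whole over one of $m$ parallel links, the classical work-conservation argument adds a latency close to $\tau$, the time that one link needs for a longest packet, and it gains little from spare capacity. We consider FIFO links that are known only through rate-latency service curves, with common latency $T$ and total rate $C$. We prove that a dispatcher without feedback, followed by a resequencer, provides every rate $R\le C$ with latency $T+\tau\omega(R/C)$. Here $\omega(u)\in(0,1]$ solves $\omega-\ln\omega=1/u$ and decays like $e^{-1/u}$. Conversely, for identical links of rate $r<R$ and arbitrary packet lengths up to the maximum, no dispatcher can guarantee a latency below $T+\tau\omega((R-r)/C)$, even if it knows the whole input and reorders packets. The optimal latency is thus determined up to the rate of one link. We also obtain a closed-form packet delay bound for leaky-bucket input. For dispatchers that start packets in order, it is tight as the number of identical links grows.
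\end{abstract}

\section{Introduction}

Network calculus derives worst-case guarantees from arrival curves and service curves \cite{Chang00,NetCal,DNC}. Its bounds can be improved by working with packets instead of bits \cite{Ehsan19,Ehsan23}. Jiang \cite{Jiang26} recently showed that the two curves alone suffice for such an improvement. For a FIFO system with arrival curve $\rho t+\sigma$ and service curve $R(t-T)^+$, where $\rho\le R$, a packet of length $l$ is delayed by at most $T+(\sigma-l)/R$. The reason is that a service curve for packetized output is a guarantee on \emph{start} times: a packet leaves within $T$ of the time at which a server of rate $R$ would begin to serve it.

On one link, the packet-level effect is a single packet at rate $R$. It is much larger when the rate is supplied by $m$ links in parallel, as in link aggregation or multi-core packet processing. A packet then cannot use more than one link, so some links may idle while up to $m-1$ packets are unfinished on the others. This raises a basic question. \emph{Given only the service curves of the links, which service curve can their parallel combination provide?}

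The classical answer rests on work conservation, as in the analysis of list scheduling \cite{Graham66,Bender98}. If the total rate is $C$, it gives rate $C$ with the additional latency $(m-1)l^{max}/C$. For identical links of rate $r$, this is almost $\tau=l^{max}/r$. Load-independent terms of the same order appear in the delay bounds for multi-link fair queueing \cite{Blanquer01,Cobb02}. Network calculus results are also available when the work is divided roughly in proportion to the rates \cite{Kesidis15}, and statistical bounds when arrival and service times are random \cite{Fidler18}. To our knowledge, the best worst-case latency for a rate $R<C$ has not been determined.

In this work, we answer the question for rate-latency links with a common latency $T$. Let $\omega(u)\in(0,1]$ be the solution of $\omega-\ln\omega=1/u$. The results are as follows.
\begin{itemize}
\item One simple dispatcher provides the service curve $R(t-T-\tau\omega(R/C))^+$ for all $R\le C$ at once (Theorem~\ref{th-sc}). If the link rates differ, $\tau$ refers to the slowest link. The additional latency is about $0.16\tau$ at $R=C/2$ and $0.019\tau$ at $R=C/4$, whatever the number of links.
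\item For identical links and $R>r$, no dispatcher can guarantee an additional latency below $\tau\omega((R-r)/C)$ (Theorem~\ref{th-lb}). This includes dispatchers that know the future, hold packets back or reorder them. Hence $\omega$ is the best function that works for all $m$.
\item For leaky-bucket input, there is a closed-form delay bound (Corollary~\ref{cor-lb}) in which, as in \cite{Jiang26}, the packet's own length is subtracted from the burst. For identical links and dispatchers that start packets in order, it is tight as $m\to\infty$ (Theorem~\ref{th-tight}).
\end{itemize}
The lower bounds assume that no minimum packet length is imposed. We do not determine the exact optimum for each finite $m$.

The main difficulty is that waiting feeds back on itself. Long packets that have waited together start together, and so they make later packets wait. We handle this by putting prices on time, in the spirit of dual fitting in scheduling \cite{Anand12}. The prices form a truncated one-sided maximal function \cite{HL30} of the prices already set, and the core of the proof is a new inequality for such functions.

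Section~\ref{sec-2} gives the model and the classical bound. Section~\ref{sec-3} proves the inequality, and Section~\ref{sec-4} derives the service curve and the delay bound from it. Section~\ref{sec-5} contains the lower bounds, Section~\ref{sec-6} a case study, and Section~\ref{sec-7} the conclusion.

\section{System Model and the Classical Bound}\label{sec-2}

\subsection{The System}

We use the conventions of \cite{Jiang26}. Packets are numbered $n=1,2,\dots$ in order of arrival, with finitely many in any bounded interval. Packet $n$ has arrival time $a(n)\ge0$, departure time $d(n)$, length $l(n)\in(0,l^{max}]$ and delay $D(n)=d(n)-a(n)$. For $j\le n$, put
\[
L(j,n)=\sum_{k=j}^{n-1}l(k).
\]
The cumulative input $A(t)$ and output $A^*(t)$ count the bits of the whole packets that have arrived or departed strictly before $t$. The input has arrival curve $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for $s\le t$. A system provides service curve $\beta$ if $A^*(t)\ge\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}$ for all $t\ge0$.

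The \emph{parallel system} consists of a dispatcher, $m$ links and a resequencer. The dispatcher hands each packet, whole, to one link. Link $i$ is any lossless FIFO system, possibly a multi-hop path, that provides service curve $r_i(t-T)^+$. The resequencer releases packet $n$ once packets $1,\dots,n$ have left their links, so the parallel system is again FIFO. We write
\[
C=\sum_{i=1}^m r_i,\qquad \tau=\frac{l^{max}}{\min_i r_i}.
\]

The following lemma is a special case of the correspondence between service curves and $g$-servers \cite[Sec.~6.3]{Chang00}. Its ``only if'' part is the key step in \cite{Jiang26}. We include the short proof.

\begin{lemma}\label{lem-start}
A FIFO system provides service curve $\beta(t)=R(t-T)^+$ if and only if, for all $n$,
\begin{equation}\label{eq-start}
d(n)\le\max_{j\le n}\Big\{a(j)+\frac{L(j,n)}{R}\Big\}+T .
\end{equation}
\end{lemma}

\begin{proof}
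Suppose $\beta$ is provided, and let $0<\eta<l(n)$. Since $A^*(d(n))\le L(1,n)$, some $s$ satisfies $A(s)+\beta(d(n)-s)\le L(1,n)+\eta$. Then $a(n)\ge s$. The first packet $j$ with $a(j)\ge s$ has $j\le n$ and $A(s)=L(1,j)$. Thus $R(d(n)-a(j)-T)\le L(j,n)+\eta$, and $\eta\to0$ gives (\ref{eq-start}).

Conversely, fix $t$ and let $n$ be the first packet with $d(n)\ge t$. If there is none, then $A^*(t)\ge A(t)$. Otherwise $A^*(t)=L(1,n)$. Let $j$ attain the maximum in (\ref{eq-start}) and put $s=\min\{a(j),t\}$. Then $A(s)\le L(1,j)$ and $\beta(t-s)\le L(j,n)$, so $A(s)+\beta(t-s)\le A^*(t)$.
\end{proof}

\subsection{The Earliest-Start Dispatcher and the Classical Bound}

The \emph{earliest-start (ES) dispatcher} keeps a clock $F_i$ for each link, initially $0$. When packet $n$ arrives, it is handed to a link $i$ with the smallest clock, and the dispatcher sets
\[
b(n)=\max\{a(n),F_i\},\qquad F_i\leftarrow b(n)+l(n)/r_i .
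\]
It needs no feedback from the links and no traffic parameters. We say that packet $n$ \emph{starts} at $b(n)$ and \emph{occupies} link $i$ during $(b(n),b(n)+l(n)/r_i]$. For identical rates, $b(n)-a(n)$ is the waiting time in the first-come first-served $m$-server queue \cite{KW55}. Two properties will be used.
\begin{enumerate}
\item[(P1)] $b(n)$ is non-decreasing in $n$, and $d(n)\le b(n)+T$.
\item[(P2)] Throughout $(a(n),b(n)]$, every link is occupied by packets that precede $n$.
\end{enumerate}
For (P1), both $a(n)$ and the smallest clock are non-decreasing. Unrolling the recursion on the link of packet $n$ and applying Lemma~\ref{lem-start} shows that the packet leaves this link by $b(n)+T$. The same bound then holds for all earlier packets. For (P2), if $b(n)>a(n)$, all clocks are at least $b(n)$ when packet $n$ arrives. Any unoccupied period of a link before its clock value ends at the arrival of an earlier packet, hence by time $a(n)$.

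The classical argument runs as follows. Suppose packet $n$ waits. Let $t$ be the earliest time such that all links are occupied throughout $(t,b(n)]$ by packets preceding $n$, and let $j$ be the first packet with $a(j)\ge t$. By (P2), at most $m-1$ packets preceding $j$ are unfinished at $t$. Hence $C(b(n)-t)\le(m-1)l^{max}+L(j,n)$. By Lemma~\ref{lem-start}, the parallel system provides rate $C$ with latency
\begin{equation}\label{eq-classical}
T+(m-1)l^{max}/C .
\end{equation}
For identical links and a rate $R=kr$ with integer $k\le m$, one may use only $k$ links. This lowers (\ref{eq-classical}) only to $T+(1-1/k)\tau$.

\subsection{Three Functions}

Define the non-increasing function
\[
K(x)=\begin{cases}x-\ln x,&0<x\le1,\\ 1,&x>1.\end{cases}
\]
For $0<u\le1$, let $\omega(u)$ be the unique $w\in(0,1]$ with $K(w)=1/u$. In terms of the Lambert function, $\omega(u)=-W_0(-e^{-1/u})$. Since $w=e^{w-1/u}$,
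\[
e^{-1/u}<\omega(u)\le e^{1-1/u}.
\]
For $w=\omega(u)$ and $x\ge w$, put $\bar x=\min\{x,1\}$ and
\begin{align}
g_u(x)&=\int_w^x\big(1+u-uK(v)\big)\,dv\nonumber\\
&=x-u\Big(\bar x\ln\frac1{\bar x}+\frac{\bar x^2+w^2}{2}\Big).\label{eq-g}
\end{align}
The integrand lies in $[u,1]$. Hence $g_u$ has an increasing inverse on $[0,\infty)$, and
\begin{equation}\label{eq-ginv}
g_u^{-1}(\gamma)\le\omega(u)+\gamma/u .
\end{equation}

\section{An Inequality for Maximal Averages}\label{sec-3}

This section does not involve packets. We lay \emph{cells} $1,\dots,N$ side by side on $[0,\infty)$, starting at $0$. Cell $j$ has length $h_j>0$ and carries a mass $p_j\ge0$, spread uniformly. A \emph{row} is a set of consecutive cells.

Consider the greatest convex minorant of the cumulative mass of a row. Its maximal linear pieces divide the row into \emph{segments}, each a union of cells. Let $\mu_j$ be its slope over cell $j$. The following facts are elementary, and (H3) is the pooling step of \cite{Ayer55}.
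\begin{enumerate}
\item[(H1)] The slope of a segment is its average density. Slopes increase strictly from one segment to the next.
\item[(H2)] A run of cells that ends at the end of a segment has mass at most $\sum\mu_jh_j$, summed over the run. The last slope is the largest average density of a suffix of the row. The first slope is the smallest average density of a prefix.
\item[(H3)] An appended cell whose density is at most the last slope merges with one or more of the last segments. No slope increases, and the other segments are unchanged.
\item[(H4)] Deleting the first cell can split the rest of the first segment and lower its slopes. No slope increases, and the other segments are unchanged.
\end{enumerate}

A \emph{pricing process} starts from the empty row with $\lambda_0=1$. Step $i=1,\dots,N$ has three parts.
\begin{enumerate}
\item Cell $i$ is appended. It is either \emph{full}, with $p_i=\lambda_{i-1}h_i$, or \emph{empty}, with $p_i=0$. Cell 1 is full.
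\item Any number of cells other than $i$ are deleted, one at a time, from the front of the row.
\item $\lambda_i$ is set to the last slope of the row.
\end{enumerate}
We require that \emph{the length of the row never exceeds $1$}. By (H2)--(H4), $\lambda_i$ is non-increasing, and $\lambda_i=\lambda_{i-1}$ if cell $i$ is full. Put
\[
P=\sum_{i}p_i,\qquad G=\sum_{i\text{ empty}}\lambda_ih_i .
\]

\begin{lemma}\label{lem-key}
Let $0<w\le1$ and $V\ge w$. Consider a pricing process in which all $h_i\le\epsilon$, both $V-w$ and $V$ are cell boundaries, and all cells in $[0,V]$ are full. Then
\begin{equation}\label{eq-key}
\begin{split}
G\le{}& w+(K(w)-1)P\\
&-\int_w^V\big(K(w)-K(v)\big)\,dv+\frac{\epsilon V}{w}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
After step $N$, delete the remaining cells one at a time from the front. Call the cells in $[0,V-w]$ \emph{early} and all others \emph{late}. Cells in $[0,V]$ have density $1$, and cell $N$ is late. Throughout, $f$ is the first cell of the current row, and primes denote values just after its deletion.

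When $f$ is deleted, put $\kappa_j=\mu'_j/\mu_j$ for the remaining cells, with $\kappa_j=1$ if $\mu_j=0$. By (H4), $\kappa_j\in[0,1]$ is non-decreasing in $j$, constant on each new segment, and equal to $1$ outside the old first segment. Comparing the mass of that segment before and after the deletion gives
\begin{equation}\label{eq-mass}
p_f=\mu_f\Big(h_f+\sum_{j>f}(1-\kappa_j)h_j\Big).
\end{equation}

We maintain a \emph{weight} $\psi_j$ for each cell in the row and a \emph{credit} $Z$, initially $1$. They change only as follows.
\begin{itemize}
\item When cell $i$ is appended, $\psi_i=\lambda_{i-1}$.
\item When a late cell $f$ is deleted, put $q_f=\psi_f/\mu_f$, with $q_f=1$ if $p_f=0$. Then set $Z'=Z-p_f(q_f-1)$ and $\psi'_j=\kappa_j\psi_j$ for $j>f$.
\end{itemize}
By (H3) and (H4), at all times
\begin{equation}\label{eq-psi}
\mu_j\le\psi_j\le\lambda_{j-1}.
\end{equation}
We first bound $G$ in terms of the ratios $q_f$, and then show that the credit is never exhausted.

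\smallskip
\emph{Step 1: a bound on $G$.} Let $\Phi=\sum p_j\ln(\psi_j/\mu_j)$, summed over the cells of the row with $p_j>0$. It is zero at the beginning and at the end. Appending a full cell leaves $\Phi$ unchanged. Deleting a late cell $f$ decreases it by $p_f\ln q_f$.

Appending an empty cell $i$ increases $\Phi$ by at least $\lambda_ih_i$. To see this, let $\hat\mu\ge\lambda_i$ be the new last slope. If $\hat\mu=0$, the row has no mass and there is nothing to prove. Otherwise, let $t$ be the total length of the old segments that merge with cell $i$. Summing over their cells, the increase is
\[
\sum p_j\ln\frac{\mu_j}{\hat\mu}\ge\sum p_j\Big(1-\frac{\hat\mu}{\mu_j}\Big)=\hat\mu(t+h_i)-\hat\mu t=\hat\mu h_i .
\]

Now let an early cell $f$ be deleted. No weight has been rescaled yet, so $\psi_f=1$, and $p_f=h_f$. Let $v\ge w+h_f$ be the distance from the left end of $f$ to $V$. A prefix of the row of length $t\le1$ has mass at least $\min\{t,v\}$. Hence $\min\{1,v\}\le\mu_f\le1$.

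The slope $\mu'_{f+1}$ is the density $y/t$ of some prefix of the new row, with mass $y$ and length $t$. If $t\le w$, this density is $1$. If $t>w$, then $y\ge w$, and so $\mu_f\le(y+h_f)/t\le\mu'_{f+1}(1+\epsilon/w)$. In both cases, all $\kappa_j\ge1-\epsilon/w$. With (H1) and (\ref{eq-mass}),
\begin{align*}
\sum_{j>f}p_j\ln\frac1{\kappa_j}&\ge\sum_{j>f}p_j(1-\kappa_j)=\mu_f\sum_{j>f}\kappa_j(1-\kappa_j)h_j\\
&\ge(1-\epsilon/w)(1-\mu_f)h_f .
\end{align*}
The deletion decreases $\Phi$ by $h_f\ln(1/\mu_f)$ minus this sum. The decrease is therefore at most
\[
h_f\Big(K(\mu_f)-1+\frac\epsilon w\Big)\le\int_{v-h_f}^{v}\Big(K(x)-1+\frac\epsilon w\Big)dx ,
\]
where we used that $K$ is non-increasing. The intervals $[v-h_f,v]$ of the early cells partition $[w,V]$. Adding up all changes of $\Phi$ gives
\begin{equation}\label{eq-step1}
G\le\sum_{f\text{ late}}p_f\ln q_f+\int_w^V(K(v)-1)\,dv+\frac{\epsilon V}{w}.
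\end{equation}

\smallskip
\emph{Step 2: exposed cells.} For $i\ge2$, let $c(i)$ be the first cell of the last segment just before $i$ is appended. The cells $c(i),\dots,i-1$ thus have average density $\lambda_{i-1}$ and total length at most $1$. Put $c(1)=1$. A cell $i$ of the row is \emph{exposed} if $c(i)\le f$. In particular, $f$ is exposed. We need two observations.
\begin{enumerate}
\item[(a)] If $i>f$ and $c(i)\ge f$, then $i-1$ and $i$ lie in the same segment. Otherwise (H2) and (\ref{eq-psi}) would give $\mu_{i-1}\ge\lambda_{i-1}\ge\mu_i$, contrary to (H1).
\item[(b)] If $i$ is not exposed, then $\psi_i\le\psi_{i-1}$. This holds when $i$ is appended, by (\ref{eq-psi}), since $\lambda_{i-1}$ is then the slope of cell $i-1$. By (a), both weights have been multiplied by the same factors since then.
\end{enumerate}

\smallskip
\emph{Step 3: an invariant.} Let $M_j=\max\{\psi_f,\dots,\psi_j\}$ and $S_i=\sum_{j=f}^{i-1}(M_jh_j-p_j)$. We claim that, for cells $i\le k$ of the row,
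\begin{equation}\label{eq-inv}
\psi_k+S_i\le Z\qquad\text{whenever $i$ is exposed.}
\end{equation}
The case $i=f$ says that all weights are at most $Z$. Conversely:
\begin{enumerate}
\item[(c)] If all weights are at most $Z$ and $c(i)=f$, then (\ref{eq-inv}) holds for $i$. Indeed, let $t\le1$ be the length of $f,\dots,i-1$. Since $\psi_k\le\lambda_{i-1}$, we get $S_i\le t(Z-\lambda_{i-1})\le t(Z-\psi_k)\le Z-\psi_k$.
\end{enumerate}

Until the first late deletion, $Z=1$, all $M_j=1$, and all deleted cells have density $1$. An exposed cell $i$ then has
\[
S_i=\sum_{j=c(i)}^{i-1}(h_j-p_j)\le1-\lambda_{i-1}\le1-\psi_k ,
\]
so (\ref{eq-inv}) holds. It remains to show that appending and late deletion preserve it.

An appended cell has a weight no larger than that of the preceding cell. So (\ref{eq-inv}) continues to hold for the cells $i$ that were already exposed. If the new cell is itself exposed, (c) applies to it.

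Now let a late cell $f$ be deleted from a row of at least two cells. For $i>f$, let $H_i$ be the total length of the cells $j\ge i$ of the row. We first show that
\begin{equation}\label{eq-aux}
\psi_fH_i+S_i\le Z .
\end{equation}
Let $j^*$ be the first cell with $\psi_{j^*}=M_{i-1}$. Either $j^*=f$ or $\psi_{j^*}>\psi_{j^*-1}$, so $j^*$ is exposed by (b). We have $M_j=\psi_{j^*}\ge\psi_f$ for $j^*\le j<i$, and the row has length at most $1$. Hence $\psi_fH_i+S_i\le\psi_{j^*}+S_{j^*}\le Z$.

Since $\kappa_j$ is non-decreasing and $M_j\ge\psi_f$, we have $M'_j\le\kappa_jM_j\le M_j-(1-\kappa_j)\psi_f$. This and (\ref{eq-mass}) give, respectively,
\begin{align*}
S'_i&\le S_i+p_f-\psi_f\Big(h_f+\sum_{f<j<i}(1-\kappa_j)h_j\Big),\\
Z'&\ge Z+p_f-\psi_f\Big(h_f+\sum_{j>f}(1-\kappa_j)h_j\Big).
\end{align*}
Subtracting,
\begin{equation}\label{eq-diff}
S'_i-Z'\le S_i-Z+(1-\kappa_i)\psi_fH_i .
\end{equation}

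Let $i>f$ be exposed before the deletion, and let $k\ge i$. Suppose first that $i$ and $k$ lie in the same new segment. Then $\psi'_k=\kappa_i\psi_k$, and (\ref{eq-inv})--(\ref{eq-diff}) yield
\begin{align*}
\psi'_k+S'_i-Z'&\le\kappa_i(\psi_k+S_i-Z)\\
&\quad+(1-\kappa_i)(\psi_fH_i+S_i-Z)\le0 .
\end{align*}
Otherwise, let $i^*>i$ be the first cell of the new segment containing $k$. By (a) applied to the new row, $c(i^*)\le f$, so $i^*$ was exposed before the deletion. The previous case gives $\psi'_k+S'_{i^*}\le Z'$. Moreover $S'_i\le S'_{i^*}$, by (H2) and $M'_j\ge\mu'_j$.

Thus (\ref{eq-inv}) is preserved for all previously exposed cells. These include $f+1$, so all new weights are at most $Z'$. The newly exposed cells have $c(i)=f+1$, and (c) covers them. This proves (\ref{eq-inv}).

\smallskip
\emph{Step 4: conclusion.} When cell $N$ is finally deleted, $p_Nq_N\le\psi_Nh_N\le Z$ by (\ref{eq-mass}) and (\ref{eq-inv}). The final credit is therefore non-negative, that is,
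\[
\sum_{f\text{ late}}p_f(q_f-1)\le1 .
\]
The inequality $\ln(wq)\le wq-1$ can be written as $\ln q\le K(w)-1+w(q-1)$. The late cells have total mass $P-(V-w)$. Hence
\[
\sum_{f\text{ late}}p_f\ln q_f\le(K(w)-1)(P-V+w)+w .
\]
Substituting this in (\ref{eq-step1}) gives (\ref{eq-key}).
\end{proof}

\section{Improving the Service Curve and the Packet Delay Bound}\label{sec-4}

\subsection{A New Bound on Start Times}

Both guarantees follow from Theorem~\ref{th-wait}, whose hypothesis concerns only the intervals that end at the packet of interest.

\begin{theorem}\label{th-wait}
Let $0<\rho\le C$, $u=\rho/C$ and $B\ge0$. Suppose packet $n$ satisfies
\begin{equation}\label{eq-hyp}
L(j,n)\le B+\rho\,(a(n)-a(j))\quad\text{for all }j\le n .
\end{equation}
Then, under the ES dispatcher,
\[
b(n)-a(n)\le\tau\,g_u^{-1}\Big(\frac{B}{C\tau}\Big).
\]
\end{theorem}

\begin{proof}
Let $w=\omega(u)$ and $V_0=(b(n)-a(n))/\tau$. We may assume $V_0>w$. Take $0<\epsilon<1/2$ with $V:=(1-\epsilon)V_0>w$. Choose the time unit so that $\tau=1-\epsilon$, which makes $V=b(n)-a(n)$.

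First, we set the prices. Measure time backwards from $b(n)$. For $k\le n$, let $s_k\le\tau$ be the duration for which packet $k$ occupies its link, and put
\[
y_k=b(n)-b(k),\qquad z_k=b(n)-a(k).
\]
Then $0\le y_k\le z_k$ and $z_k\ge V$. On the reversed axis, packet $k$ waits during $[y_k,z_k)$ and occupies its link during $[y_k-s_k,y_k)$.

Divide $[0,z_1]$ into cells of length at most $\epsilon$, with boundaries $0=x_0<\dots<x_N$ that include $V-w$ and all $y_k$, $z_k$ and $(y_k-s_k)^+$. Declare a cell full if it lies in $[y_k,z_k]$ for some $k\le n$, and empty otherwise. Since $[y_n,z_n]=[0,V]$, the cells in $[0,V]$ are full. Run the pricing process, deleting front cells in each step for as long as the row is longer than $\tau$. The newest cell is never deleted, and the row is never longer than $\tau+\epsilon=1$. Write $\lambda(x_i)=\lambda_i$.

Next, we bound the total mass $P$. If $y_k=x_i>0$, the interval $[(y_k-s_k)^+,y_k]$ is a suffix of the row after step $i$. By (H2), its mass is at most $s_k\lambda(y_k)$. This also holds if $y_k=0$. Moreover $\lambda(y_k)=\lambda(z_k)$, since the cells in between are full.

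All mass lies on full cells, and there, by (P2), every link is occupied by a packet $k<n$. Multiply the mass in the interval of each packet by the rate $l(k)/s_k$ of its link, and sum. This gives
\[
CP\le\sum_{k<n}l(k)\lambda(z_k).
\]
By (\ref{eq-hyp}), for $x\ge V$ the packets $k<n$ with $z_k\le x$ have total length at most $B+\rho(x-V)$. Since $\lambda$ is non-negative and non-increasing with $\lambda(V)=1$, summation by parts yields
\begin{equation}\label{eq-dual}
CP\le B+\rho\sum_{i:\,x_i>V}\lambda_ih_i=B+\rho\,(P+G-V).
\end{equation}

Finally, divide (\ref{eq-dual}) by $C$ and apply Lemma~\ref{lem-key}. Because $uK(w)=1$, the terms in $P$ cancel, and
\[
u(V-w)+\int_w^V(1-uK(v))\,dv\le\frac BC+\frac{u\epsilon V}{w}.
\]
The left side is $g_u(V)$. On the right, $B/C=(1-\epsilon)B/(C\tau)$, and $B/(C\tau)$ does not depend on the time unit. Letting $\epsilon\to0$ gives $g_u(V_0)\le B/(C\tau)$.
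\end{proof}

\subsection{The Service Curve}

\begin{theorem}\label{th-sc}
Under the ES dispatcher, for every $0<R\le C$, the parallel system provides the service curve
\begin{equation}\label{eq-sc}
\beta_R(t)=R\big(t-T-\tau\,\omega(R/C)\big)^+ .
\end{equation}
\end{theorem}

\begin{proof}
For any packet $n$, condition (\ref{eq-hyp}) holds with $\rho=R$ and $B=\max_{j\le n}\{L(j,n)-R(a(n)-a(j))\}\ge0$. Theorem~\ref{th-wait} and (\ref{eq-ginv}) give
\begin{align}
b(n)&\le a(n)+B/R+\tau\omega(R/C)\nonumber\\
&=\max_{j\le n}\Big\{a(j)+\frac{L(j,n)}R\Big\}+\tau\omega(R/C).\label{eq-compare}
\end{align}
Now apply (P1) and Lemma~\ref{lem-start}.
\end{proof}

Since the parallel system is FIFO and (\ref{eq-sc}) is an ordinary service curve, it can be used in the concatenation and output theorems of network calculus like that of a single element.

The maximum in (\ref{eq-compare}) is the start time of packet $n$ at a single server of rate $R$. This gives a sample-path comparison of two classical queues.

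\begin{corollary}\label{cor-ggm}
Feed the same jobs, each of size at most $\tau$, to an initially empty first-come first-served queue with $m$ servers of speed $1$, and to one with a single server of speed $um$, where $0<u\le1$. Then every job waits at most $\tau\omega(u)$ longer in the first queue than in the second.
\end{corollary}

\subsection{Exemplification for Leaky-Bucket Input}

If the input has arrival curve $\rho t+\sigma$, then $L(j,n)+l(n)\le\sigma+\rho(a(n)-a(j))$. Thus (\ref{eq-hyp}) holds with $B=\sigma-l(n)$, which is the observation of \cite{Jiang26}. Theorem~\ref{th-wait}, (P1) and (\ref{eq-g}) give the following.

\begin{corollary}\label{cor-lb}
Suppose the input has arrival curve $\rho t+\sigma$ with $0<\rho\le C$, and let $u=\rho/C$. Under the ES dispatcher, the delay of any packet $n$, including resequencing, satisfies
\begin{equation}\label{eq-lbdelay}
D(n)\le T+\tau\,g_u^{-1}\Big(\frac{\sigma-l(n)}{C\tau}\Big).
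\end{equation}
In particular,
\begin{equation}\label{eq-lbsimple}
D(n)\le T+\frac{\sigma-l(n)}{C}+u\tau\,\frac{1+\omega(u)^2}{2}.
\end{equation}
\end{corollary}

Here (\ref{eq-lbsimple}) follows because $x-g_u(x)$ is non-decreasing and equals $u(1+w^2)/2$ for $x\ge1$. The two bounds agree once (\ref{eq-lbdelay}) is at least $T+\tau$.

\vspace{6pt}
\noindent\textbf{Remark 1:} \emph{The first two terms of (\ref{eq-lbsimple}) are the bound of \cite{Jiang26} for one link of rate $C$. The last term bounds the cost of dividing that link into $m$ links. It vanishes with the load, uniformly in $m$.}

\section{Optimality}\label{sec-5}

In this section all links have rate $r$, and every length in $(0,l^{max}]$ is allowed. In the proofs we choose units with $r=l^{max}=\tau=1$, so that $C=m$.

The lower bounds use \emph{slowest links}. On such a link, a packet starts as soon as it has been handed over and the previous packet no longer occupies the link. It occupies the link for $l/r$, and it departs $T$ after its start. By Lemma~\ref{lem-start}, a slowest link provides $r(t-T)^+$. A dispatcher is \emph{order-preserving} if, on slowest links, the start times are non-decreasing in $n$. By (P1), ES is order-preserving.

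An input is \emph{$\rho$-spaced} if $a(n+1)=a(n)+l(n)/\rho$, as at the output of a backlogged length-rate quotient shaper \cite{Specht16}. It has arrival curve $\rho t+l^{max}$. A packet is \emph{aimed at} a time $t^*>a(n)$ if $l(n)=\min\{1,t^*-a(n)\}$. Jobs that share an end time in this way also appear in lower bounds for speed scaling \cite{YDS95}. If $\rho>1$ and packet $n$ of a $\rho$-spaced input is aimed at $t^*$, then $a(n+1)<t^*$ and
\begin{equation}\label{eq-count}
\frac1\rho\le\int_{a(n)}^{a(n+1)}\frac{dt}{\min\{1,t^*-t\}}\le\ln\frac{\rho}{\rho-1}\equiv\chi ,
\end{equation}
because the denominator lies between $l(n)-(t-a(n))$ and $l(n)$.

\subsection{A Lower Bound for All Dispatchers}

\begin{theorem}\label{th-lb}
Let $r<R\le C=mr$ and $\theta\ge0$. Consider any dispatcher. It may know the whole input, hold packets back, and hand them to the links in any order. Suppose the parallel system provides $R(t-T-\theta\tau)^+$ for all inputs and all links with service curve $r(t-T)^+$. Then $\theta>0$ and
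\begin{equation}\label{eq-lower}
K(\theta)\le m\ln\frac{R}{R-r}.
\end{equation}
In particular, $\theta\ge\omega\big((R-r)/C\big)$.
\end{theorem}

\begin{proof}
Put $\rho=R$, so that the right side of (\ref{eq-lower}) is $m\chi$. As $m\chi>m/\rho\ge1$, inequality (\ref{eq-lower}) holds for $\theta\ge1$. Let $0<\theta<1$.

For $t\ge0$, let $t^*(t)$ be the smallest integer greater than $t+\theta$. Use slowest links and the $\rho$-spaced input that begins at time $0$ and aims each packet $n$ at $t^*(a(n))$. By Lemma~\ref{lem-start}, $d(n)\le a(n)+T+\theta$. Hence packet $n$ starts at some time $b\in[a(n),a(n)+\theta]$.

Whatever $b$ is, the interval $(b,b+l(n)]$ contains an integer. This is clear if $l(n)=1$. Otherwise $b<t^*(a(n))=a(n)+l(n)\le b+l(n)$. At most $m$ packets occupy links at any one instant. For an integer $N$, the packets that arrive in $[0,N)$ occupy links only within $(0,N+2)$. So there are at most $m(N+1)$ of them.

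On the other hand,
\[
\int_0^N\frac{dt}{\min\{1,t^*(t)-t\}}=N\int_\theta^{1+\theta}\frac{dz}{\min\{1,z\}}=NK(\theta).
\]
Since $t^*(t)$ is non-decreasing, (\ref{eq-count}) shows that each inter-arrival interval contributes at most $\chi$ to this integral. Thus $NK(\theta)\le m(N+1)\chi$, and $N\to\infty$ gives (\ref{eq-lower}).

If $\theta=0$, the guarantee also holds for every positive $\theta$. This contradicts (\ref{eq-lower}), since $K$ is unbounded near $0$. The last statement follows from $\chi\le1/(\rho-1)$.
\end{proof}

\begin{corollary}\label{cor-opt}
For $m$ links with service curve $r(t-T)^+$ and a rate $R=uC>r$, the infimum $T^*$ of the latencies that dispatchers can guarantee satisfies
\[
T+\tau\,\omega(u-1/m)\le T^*\le T+\tau\,\omega(u).
\]
Hence, for fixed $u\in(0,1]$, $(T^*-T)/\tau\to\omega(u)$ as $m\to\infty$.
\end{corollary}

\subsection{Tightness of the Delay Bound}

\begin{theorem}\label{th-tight}
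Fix $u\in(0,1]$, $\gamma\ge0$ and $\delta>0$. For all sufficiently large $m$, there is an input with arrival curve $\rho t+\sigma$, where $\rho=uC$ and $\sigma=l^{max}+\gamma C\tau$, with the following property. On $m$ identical slowest links and under any order-preserving dispatcher, a packet of length $l^{max}$ has delay at least
\[
T+\tau\big(g_u^{-1}(\gamma)-\delta\big).
\]
\end{theorem}

\begin{proof}
Let $w=\omega(u)$ and take $m$ so large that $\rho=um>1$. All $o(\cdot)$ terms refer to $m\to\infty$.

First, we synchronize the links. Send a $\rho$-spaced input from time $0$ in rounds $k=1,2,\dots$, where round $k$ consists of $m$ packets aimed at time $k$.

By induction, no packet after round $k$ starts before time $k$. Indeed, a packet of round $k$ either has length $1$ and starts no earlier than $k-1$, or its length is $k$ minus its arrival time. So its occupation ends no earlier than $k$. If a later packet started at $t<k$, all $m$ packets of the round would have started by $t$. Then $m+1$ packets would occupy links just after $t$, which is impossible.

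Let $k-z_k$ be the arrival instant that follows round $k$, with $z_0=0$. Summing (\ref{eq-count}) over round $k$ gives $z_k\ge\min\{1,e^{z_{k-1}-m\chi}\}$. Let $w_m\in(0,1)$ solve $K(w_m)=m\chi$. The map $z\mapsto e^{z-m\chi}$ is increasing, and its iterates from $0$ converge to its smallest fixed point $w_m$. Hence $\liminf_k z_k\ge w_m$. Also $w_m\to w$, since $m\chi\to1/u$. So we can stop after a round $k$ with $z_k\ge w-o(1)$. If $\gamma=0$, one more packet of length $1$ proves the theorem.

Next, let $\gamma>0$. Fix $x$ with $\max\{w,g_u^{-1}(\gamma)-\delta\}\le x<g_u^{-1}(\gamma)$, and put $\bar x=\min\{x,1\}$. Shift time so that $k$ becomes $0$. After a pause if necessary, the next arrival is at $-w+o(1)$. Continue the $\rho$-spaced input with packets aimed at $t^*=1+\bar x-w$, for as long as they arrive before $1-w$. Call them \emph{blockers}. At the next arrival instant $t_0\in[1-w,1-w+1/\rho]$, send a burst of total length $\gamma m$ in packets of length at most $1/m$. Follow it, at the same instant, by a final packet of length $1$. The whole input has arrival curve $\rho t+1+\gamma m$.

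No blocker starts before $0$. So the occupation of a blocker that arrives at time $a$ ends no earlier than $e(a)=\min\{1+a^+,t^*\}$. By (\ref{eq-count}) and $\rho\chi\to1$, the counting measure of the blockers' arrival times, divided by $\rho$, converges weakly to $da/\min\{1,t^*-a\}$ on $[-w,1-w]$. Integrating $1$ against this measure shows that the number of blockers is $\rho K(\bar x)+o(m)\le m+o(m)$. Integrating $e(a)-(1-w)$ gives
\[
\sum_{\text{blockers}}(e(a)-t_0)=\rho\Big(\frac{\bar x^2+w^2}2+\bar x\ln\frac1{\bar x}\Big)+o(m).
\]
For large $m$, each term of this sum lies in $[0,x]$.

Finally, suppose the final packet starts by $t_0+x$. Then all burst packets start by that time and at most $m$ of them are unfinished. They therefore use at least $\gamma m-1$ units of link time before $t_0+x$. All blockers start no later than the first burst packet. So at time $t$, burst packets occupy at most $(m-\nu(t))^+$ links, where $\nu(t)$ counts the blockers with $e(a)\ge t$. As $\nu(t)\le m+o(m)$, (\ref{eq-g}) gives
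\[
\gamma m-1\le\int_{t_0}^{t_0+x}(m-\nu(t))^+dt=m\,g_u(x)+o(m).
\]
This is false for large $m$, since $g_u(x)<\gamma$. The final packet thus has delay greater than $T+x$.
\end{proof}

A store-and-forward link of constant rate $r$ provides $r(t-\tau)^+$. It has the same start times as a slowest link, and it delivers a packet of length $l^{max}$ exactly $\tau$ after its start. Theorem~\ref{th-tight} therefore holds for such links too, with $T=\tau$. In contrast, Theorem~\ref{th-lb} concerns guarantees that are based on the service curves alone.

\section{Case Study}\label{sec-6}

\subsection{The Case}

Consider a bundle of $m=16$ or $m=64$ store-and-forward links with $r=100$~Mb/s and $l^{max}=1500$ bytes. Without propagation delay, $T=\tau=120~\mu$s. The bundle is to provide a rate-latency service curve with rate $R=uC$. By Lemma~\ref{lem-start}, its latency also bounds the delay of every packet of an $R$-spaced input.

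\subsection{Quantitative Comparison}

Table~\ref{tb-cmp} lists the latency in excess of $T$. The classical value $\Delta=(1-r/R)\tau$ is obtained from (\ref{eq-classical}) with $R/r$ links in use. The new value is $\Delta^{New}=\tau\omega(u)$. The value $\Delta^{Low}$ is the lower bound that (\ref{eq-lower}) imposes on every dispatcher.

\begin{table}[th!]
\caption{Latency in excess of $T$ (in $\mu$s, rounded)}\label{tb-cmp}
\centering
\begin{tabular}{|c|c||c|c|c|}
\hline
$m$ & $u$ & $\Delta$ & $\Delta^{New}$ & $\Delta^{Low}$\\ \hline\hline
16 & 0.25 & 90.0 & 2.2 & 1.2\\ \hline
16 & 0.50 & 105.0 & 19.0 & 16.2\\ \hline
16 & 0.75 & 110.0 & 46.7 & 42.5\\ \hline\hline
64 & 0.25 & 112.5 & 2.2 & 2.0\\ \hline
64 & 0.50 & 116.3 & 19.0 & 18.3\\ \hline
64 & 0.75 & 117.5 & 46.7 & 45.6\\ \hline
\end{tabular}
\end{table}

For $m=16$ and $u=0.5$, the additional latency falls from $105$ to $19~\mu$s, and the total latency from $225$ to $139~\mu$s. No guarantee based on the service curves alone can save another $3~\mu$s. The input in Theorem~\ref{th-lb} uses only lengths above $\theta l^{max}$. So the values of $\Delta^{Low}$ for $u\ge0.5$ remain valid with a minimum packet length of $200$ bytes, while those for $u=0.25$ need shorter packets.

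\vspace{6pt}
\noindent\textbf{Remark 2:} \emph{The improvement comes from spare capacity. At $R=C$ we have $\omega(1)=1$, and the classical latency is smaller by $\tau/m$. Near full load, or with very few links, the smaller of the two bounds should be used.}

\section{Conclusion}\label{sec-7}

We studied the parallel combination of FIFO packet systems that have rate-latency service curves with a common latency. Earliest-start dispatching provides every rate $R\le C$ with the additional latency $\tau\omega(R/C)$, which is exponentially small in $C/R$. For identical links and no minimum packet length, this is optimal among all dispatchers up to the rate of one link. In the limit of many links, neither knowledge of the future nor reordering improves the guarantee. The same analysis gives a leaky-bucket delay bound that is asymptotically tight for order-preserving dispatchers. The exact optimum for each finite $m$ remains open, as does the optimum for links with different rates or latencies.

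\end{document}
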